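# HARD DEMOGRAPHIC PARITY GUARANTEES ON EVERY HADAMARD MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation on a curved space can be made fairer by penalizing the Cartan–Hadamard Sliced-Wasserstein (CHSW) discrepancy between demographic groups. The existing guarantee for thresholded classifiers covers only flat manifolds. On curved ones it controls mean scores, and only for heads of a special sliced form. We prove a hard demographic parity bound on every Hadamard manifold, under the same assumptions on the head and the data as in the flat case. The one change to the geodesic regularizer is that the origin of each slice is drawn from an arbitrarily small ball. No change is needed in constant curvature, on surfaces, or for small supports. For quadratic cost in dimension $d$, the exponent of the regularizer rises from $1/(8d+8)$ to $1/(d+4)$. This exponent is optimal in Euclidean and hyperbolic space, and no Hadamard manifold admits one above $1/(d+3)$.

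## 1 INTRODUCTION

An automated decision is usually made by comparing a score with a threshold. Two groups can have the same mean score and very different acceptance rates, so a fairness guarantee should apply to the thresholded decision. Fair representation learning (FRL) seeks such guarantees by aligning the groups' distributions in a latent space.

*Fair Representation Learning Beyond Euclidean Geometry* (Anonymous, 2026) takes this space to be a Hadamard manifold and aligns the groups with a CHSW barycenter regularizer $U$. Its Theorem 4.4 bounds the demographic parity violation by a multiple of $U^{1/(2(d+1)p^2)}$ on pullback Euclidean manifolds, which are flat. On general Hadamard manifolds, its Theorem 4.5 bounds only the gap in mean scores, and only for heads that are averages of functions of single slices. A hard guarantee in that generality is left open.

The obstacle is that the flat proof inverts the projections by Fourier analysis, which is unavailable in variable curvature. We show that letting the origin move slightly supplies a substitute. A Jacobi field identity makes the enlarged family of projections invertible up to a smooth error. The data contained in the projections also determine a weighted ray transform near the edge of the support, and its local invertibility removes that error.

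**Contributions.** **(1)** We bound the hard demographic parity violation on every Hadamard manifold, using geodesic slices with a perturbed origin (Theorem 4.5). On flat manifolds of dimension at least two the perturbation has no effect, so the result contains the earlier Theorem 4.4 with a larger exponent. **(2)** We show that the perturbed discrepancy is a metric on compactly supported measures, and that it controls $W_1$ with the exponent that is optimal in Euclidean space. This gives a soft parity bound for all Lipschitz heads (Corollary 4.6). **(3)** We prove matching lower bounds in constant curvature, and nearly matching ones on every Hadamard manifold when $p\ge2$ (Theorem 5.1).

## 2 RELATED WORK

**Sliced and full Wasserstein distances.** The earlier flat guarantee rests on the inequality of Bonnotte (2013). Carlier et al. (2025) found its sharp form for $p=1$, and Zighem (2026) found it for all $p$. The flat case of Proposition 4.4 below is essentially Zighem's Lemma 3.4, and our upper bounds in flat and hyperbolic space could also be deduced from that lemma. Its interpolation between $L^2$ and $L^\infty$ bounds on ridge profiles is used again here. The conical oscillations and heavy-tailed background in our constant-curvature lower bound also appear in Zighem (2026, Section 4.1). Our main contribution is the upper bound in variable curvature.

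**Projections onto geodesics.** Bonet et al. (2025) introduced CHSW and showed that it is a pseudo-distance in general and a distance on pullback Euclidean manifolds. Bertrand & Kloeckner (2016) recover finitely supported measures from their projections onto all geodesics. We recover compactly supported measures, with a Hölder estimate, from the geodesics that meet one small ball. Transversality of projections, in the spirit of Peres & Schlag (2000), has been studied in hyperbolic space (Balogh & Iseli, 2018) and on Hadamard surfaces (Romaña Ibarra, 2014).

**Generalized Radon transforms.** Lemma 4.2 verifies the Bolker condition, under which normal operators are pseudodifferential (Guillemin, 1985). Deriving stability from ellipticity and injectivity, and preserving it under perturbation, are established techniques (Stefanov & Uhlmann, 2004; Homan & Zhou, 2017). Homan and Zhou obtain injectivity for analytic and for generic transforms. We obtain it for every smooth Hadamard metric by a reduction to the local theorem of Uhlmann & Vasy (2016), in the weighted form of Paternain et al. (2019).

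## 3 PRELIMINARIES

### 3.1 PROBLEM FORMULATION

An encoder maps the groups $s\in[A]$ to laws $\mu_s$ on a smooth Hadamard manifold $\mathcal M$ of dimension $d\ge2$. For a head $h:\mathcal M\to[0,1]$ and a threshold $\tau\in(0,1)$, the hard and soft violations are

$$\Delta_{\rm DP}=\max_{s,t}|\mu_s(h\ge\tau)-\mu_t(h\ge\tau)|,\qquad \Delta_{\rm DP}^{\rm soft}=\max_{s,t}\Big|\int h\,d(\mu_s-\mu_t)\Big|.$$

We use the three assumptions of Anonymous (2026, Theorem 4.4).

1. **(Lipschitz head)** $h$ is $L$-Lipschitz for $d_{\mathcal M}$.
2. **(Anti-concentration)** $\mu_s(|h-\tau|\le\varepsilon)\le2\rho\varepsilon$ for all $s$ and all $\varepsilon>0$.
3. **(Bounded support)** Every $\mu_s$ is supported in the closed ball $B_r=B(o,r)$.

### 3.2 HADAMARD MANIFOLDS

We identify $\mathcal M$ with $\mathbb R^d$ through $\exp_o$. Then $B_r$ is a Euclidean ball, $|x-x'|\le d_{\mathcal M}(x,x')$, and the two distances are comparable on compact sets. The function $E_x(y)=\frac12d_{\mathcal M}(x,y)^2$ is jointly smooth. Its gradient is $-\log_yx$, and $\operatorname{Hess}E_x(v,v)\ge|v|^2$.

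Let $S\mathcal M$ be the unit tangent bundle, $S_y$ its fiber at $y$, and $\phi_t$ the geodesic flow. For $\theta=(y,v)\in S\mathcal M$, the geodesic projection is

$$P_\theta(x)=\arg\min_{t\in\mathbb R}E_x(\exp_y tv).$$

It is 1-Lipschitz in $x$, and it is smooth in $(\theta,x)$ by the implicit function theorem. Moreover,

$$P_{\phi_t\theta}=P_\theta-t,\qquad \operatorname{sign}P_{(y,v)}(\exp_yu)=\operatorname{sign}\langle u,v\rangle.\tag{1}$$

### 3.3 CARTAN–HADAMARD SLICED-WASSERSTEIN

**Definition 3.1.** Fix $1\le p<\infty$ and $\delta\ge0$. Draw $y$ uniformly from $B_\delta$ in normal coordinates, then draw $v$ uniformly from $S_y$. Let $\lambda_\delta$ be the law of $(y,v)$, and set

$$\mathrm{CHSW}_{p,\delta}^p(\mu,\nu)=\int W_p^p\big((P_\theta)_\#\mu,(P_\theta)_\#\nu\big)\,d\lambda_\delta(\theta).$$

For $\delta=0$ this is the geodesic CHSW of Bonet et al. (2025). On a pullback Euclidean manifold, moving the origin only adds a constant to each projection. There the discrepancy does not depend on $\delta$, and it also equals the horospherical CHSW.

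## 4 METHOD

We first define the regularizer, then state two geometric lemmas, and finally derive the fairness bounds.

### 4.1 CHSW REGULARIZATION WITH A PERTURBED ORIGIN

Take weights $\pi_s\ge\pi_{\min}>0$ that sum to one. Following Anonymous (2026), consider the barycenter regularizer and its slice-wise relaxation:

$$U=\inf_{\nu\in\mathcal P_p(\mathcal M)}\sum_s\pi_s\mathrm{CHSW}^p_{p,\delta}(\mu_s,\nu),\qquad \widetilde U=\int\inf_{\nu\in\mathcal P_p(\mathbb R)}\sum_s\pi_sW_p^p\big((P_\theta)_\#\mu_s,\nu\big)\,d\lambda_\delta(\theta).$$

The pairwise bound of that paper holds for every $\delta$.

**Lemma 4.1.** *We have $\widetilde U\le U$ and $\max_{s,t}\mathrm{CHSW}_{p,\delta}^p(\mu_s,\mu_t)\le2^p\,\widetilde U/\pi_{\min}$.*

For the first claim, project any candidate $\nu$ in the definition of $U$. For the second, apply $W_p^p(\alpha,\beta)\le2^{p-1}(W_p^p(\alpha,\nu)+W_p^p(\beta,\nu))$ on each slice, minimize over $\nu$, and integrate.

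Our upper bounds hold in each of three settings:

- **(a)** $\delta>0$, with $\mathcal M$ and $r$ arbitrary.
- **(b)** $\delta=0$, with $r$ arbitrary and $\mathcal M$ of constant curvature or of dimension two.
- **(c)** $\delta=0$, with $\mathcal M$ arbitrary and $r\le r_0$, where $r_0=r_0(\mathcal M,o)>0$ is chosen in Appendix A.4.

Throughout,

$$a=2+\frac{d-2}{\min\{p,2\}},$$

and $c,C$ are positive constants that depend only on $\mathcal M,o,r,\delta,p$. On pullback Euclidean manifolds they depend only on $d,p,r$, because $\exp_o$ is an isometry.

### 4.2 GEOMETRY OF THE SLICES

Let $\Theta=S\mathcal M$ in setting (a) and $\Theta=S_o$ in setting (b). Write $d_\theta$ for the differential on $\Theta$.

**Lemma 4.2 (Transversality).** *In settings (a) and (b), $d_xP_\theta$ never vanishes. For each $\theta\in\Theta$, the map $x\mapsto d_\theta P_\theta(x)\in T_\theta^*\Theta$ is an injective immersion on every level set of $P_\theta$. Every covector at every point $x$ is a multiple of $d_xP_{(o,v)}$ for some $v\in S_o$.*

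**Lemma 4.3 (Injectivity on smooth densities).** *In settings (a) and (b), let $f\in C_c^\infty(\mathcal M)$. If $(P_\theta)_\#(f\,\mathrm{vol})=0$ for all $\theta$ in a neighborhood of $S_o$ in $\Theta$, then $f=0$.*

Appendices A.1 and A.2 prove these lemmas.

### 4.3 ALL HADAMARD MANIFOLDS

The two lemmas lead to an estimate for test functions that vary at scale $\varepsilon$.

**Proposition 4.4.** *In each of the settings (a)–(c), let $0<\varepsilon\le1$, and let $f\in C^\infty(\mathbb R^d)$ satisfy $\|f\|_{C^j}\le\varepsilon^{-j}$ for $0\le j\le d+1$. Then, for all $\mu,\nu\in\mathcal P(B_r)$,*

$$\Big|\int f\,d(\mu-\nu)\Big|\le C\varepsilon^{-a}\,\mathrm{CHSW}_{p,\delta}(\mu,\nu).$$

The proof occupies Appendices A.3 and A.4. Applying the proposition to a smoothed decision rule gives the main result.

**Theorem 4.5 (Upper bound for $\Delta_{\rm DP}$ on Hadamard manifolds).** *In each of the settings (a)–(c), Assumptions 1–3 imply*

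$$\Delta_{\rm DP}\le C\,(\rho L)^{\frac a{a+1}}\Big(\frac{\widetilde U}{\pi_{\min}}\Big)^{\frac1{p(a+1)}}.\tag{2}$$

*The same bound holds with $U$ in place of $\widetilde U$.*

The exponents of the regularizer compare as follows.

| Cost | Anonymous (2026), flat manifolds | Theorem 4.5, settings (a)–(c) |
|---|---|---|
| $1\le p<2$ | $1/(2(d+1)p^2)$ | $1/(d+3p-2)$ |
| $p=2$ | $1/(8d+8)$ | $1/(d+4)$ |
| $p>2$ | $1/(2(d+1)p^2)$ | $2/(p(d+4))$ |

**Corollary 4.6 (Metricity and $\Delta^{\rm soft}_{\rm DP}$).** *In each of the settings (a)–(c), we have $W_1\le C\,\mathrm{CHSW}_{p,\delta}^{1/a}$ on $\mathcal P(B_r)$. In particular, for $\delta>0$, $\mathrm{CHSW}_{p,\delta}$ is a metric on the compactly supported probability measures of any Hadamard manifold. Assumptions 1 and 3 alone give*

$$\Delta_{\rm DP}^{\rm soft}\le CL\,(\widetilde U/\pi_{\min})^{1/(pa)}.$$

Both results are proved in Appendix A.5.

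### 4.4 TRAINING OBJECTIVE AND PRACTICAL COMPUTATION

The training loss is still the prediction loss plus a multiple of $\widetilde U$. Each slice now samples a pair $(y,v)$ from $\lambda_\delta$. Projecting a point is a strongly convex problem in one variable, and the quantile computations are unchanged.

For fixed group laws, let $\widetilde U_K$ be the average of the integrand of $\widetilde U$ over $K$ independent slices. This integrand lies in $[0,(2r)^p]$. By the multiplicative Chernoff bound, with probability at least $1-\beta$,

$$\widetilde U\le\max\big\{2\widetilde U_K,\ 8(2r)^pK^{-1}\log(1/\beta)\big\},$$

which can be substituted into (2).

## 5 OPTIMALITY

The following examples have two groups. Write $D=\mathrm{CHSW}_{p,\delta}(\mu_0,\mu_1)$. Choosing $\nu=\mu_0$ shows that $\widetilde U\le U\le D^p$.

**Theorem 5.1 (Lower bounds).** *Fix $r>0$ and $p\ge1$, and let $N$ be sufficiently large.*

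*(i) Let $\mathcal M$ be Euclidean with any $\delta$, or hyperbolic with $\delta=0$. For each $m\in[1/N,1]$, there are $\mu_0,\mu_1,h,\tau$ satisfying Assumptions 1–3 with*

$$L\le C,\qquad\rho\le CmN,\qquad\Delta_{\rm DP}\ge cm,\qquad D\le CmN^{-a}.$$

*(ii) For every Hadamard manifold and every $\delta\ge0$, there are such data with*

$$L,\rho\le C,\qquad\Delta_{\rm DP}\ge c/N,\qquad D\le CN^{-(d+3)/2}.$$

The proof is in Appendix B. In (i), both sides of (2) have order $m$, so the bound is sharp jointly in $\rho L$ and $U$. The choice $m=1/N$ keeps $\rho$ and $L$ bounded and shows that the exponent of $U$ cannot be increased. By (ii), for $p=2$ and $\delta>0$, the best exponent on each individual Hadamard manifold lies between $1/(d+4)$ and $1/(d+3)$.

## 6 CONCLUSIONS

Geodesic slicing controls thresholded decisions on every Hadamard manifold once the origin varies in a ball of any positive radius. This includes affine-invariant SPD manifolds and products of hyperbolic spaces. The exponent obtained is the one that is optimal in flat space, so curvature costs at most a constant factor on bounded supports.

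## A METHODOLOGY DETAILS

### A.1 PROOF OF LEMMA 4.2

**Derivatives of the projection.** Fix $\theta$ and a level $t$, and write $\phi_t\theta=(y,v)$. By (1), the level set $\{P_\theta=t\}$ is $\exp_y(v^\perp)$. Also by (1), $d_\theta P_\theta$ is the parameter differential at $(y,v)$ composed with $d\phi_t$. For $x=\exp_yu$ with $u\perp v$, put

$$H(u)=\operatorname{Hess}_yE_x(v,v)\ge1.$$

The projection is the zero of the derivative of $E_x$ along the geodesic. At time zero this derivative is $-\langle\log_yx,v\rangle$, and its time derivative is $H(u)$. Implicit differentiation in $u$ gives $\langle\cdot,v\rangle/H(u)$, so $d_xP_\theta\ne0$.

Now vary $y$ with velocity $\zeta$, and vary $v$ with covariant derivative $\eta\perp v$. Implicit differentiation gives the variation

$$\frac{\langle u,\eta\rangle-\operatorname{Hess}_yE_x(\zeta,v)}{H(u)}.\tag{3}$$

**The map $G(u)=u/H(u)$ is an injective immersion of $v^\perp$.** Fix a unit vector $e\perp v$. Along $s\mapsto\exp_y(se)$, use a parallel orthonormal frame of the normal bundle. Let $\mathsf C,\mathsf S$ be the matrix Jacobi fields with

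$$\mathsf C(0)=\mathsf S'(0)=I,\qquad\mathsf C'(0)=\mathsf S(0)=0.$$

There are no conjugate points, so $\mathsf S(s)$ is invertible for $s>0$. The Jacobi field with $Y(0)=v$ and $Y(s)=0$ has $Y'(0)=-\mathsf S(s)^{-1}\mathsf C(s)v$. Hence

$$H(se)/s=-\langle Y'(0),v\rangle=\langle\mathsf S(s)^{-1}\mathsf C(s)v,v\rangle.$$

The Wronskian identities $\mathsf S^\top\mathsf S'=(\mathsf S')^\top\mathsf S$ and $\mathsf S^\top\mathsf C'-(\mathsf S')^\top\mathsf C=-I$ yield

$$(\mathsf S^{-1}\mathsf C)'=\mathsf S^{-1}(\mathsf C'-\mathsf S'\mathsf S^{-1}\mathsf C)=-\mathsf S^{-1}\mathsf S^{-\top}.$$

This matrix is negative definite. Therefore $s/H(se)$ has a positive derivative for $s>0$. Since $G(se)=(s/H(se))\,e$, the map $G$ is injective and is a local diffeomorphism away from zero. At zero, $dG=I$.

**Setting (a).** The map $d\phi_t$ is invertible, so we may take $\zeta=0$ and any $\eta\perp v$ in (3). Thus $G(u)$ is a fixed linear image of $d_\theta P_\theta(\exp_yu)$. The latter is therefore an injective immersion too.

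**Setting (b).** A variation $\eta_0$ in $S_o$ gives $(\zeta,\eta)=(J(t),J'(t))$, where $J$ is the normal Jacobi field with $J(0)=0$ and $J'(0)=\eta_0$. In constant curvature or in dimension two, $\operatorname{Hess}_yE_x$ acts as a scalar on $u^\perp$. Hence $v$ is an eigenvector, and (3) equals $\langle G(u),J'(t)\rangle$.

Nonpositive curvature gives $\langle J,J'\rangle'\ge|J'|^2$, so $J'(t)\ne0$ whenever $\eta_0\ne0$. Thus $\eta_0\mapsto J'(t)$ is an isomorphism onto $v^\perp$, and the conclusion follows as before.

**Every covector occurs.** At $x=0$, the coordinate gradient of $P_{(o,v)}$ is $v$. For $0\le s\le1$, the normalized gradients of $P_{(o,v)}$ at $sx$, viewed as functions of $v$, form a homotopy of maps of the sphere starting at the identity. The final map has degree one and is onto. ∎

### A.2 PROOF OF LEMMA 4.3

We use three published results. A *chord* is a geodesic segment whose endpoints lie on the boundary.

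- **Support theorem** (Helgason, 1999, Chapter I, Theorem 2.6). Let $n\ge2$. If a compactly supported continuous function on $\mathbb R^n$ integrates to zero over every hyperplane at distance greater than $b$ from the origin, then it vanishes on $\{|z|>b\}$.
- **Local weighted ray transform** (Paternain et al., 2019, Theorem 1.3). Let $B$ be a compact Riemannian manifold of dimension at least three, with boundary strictly convex at $x_0$. Let $W\in C^\infty(SB)$ be nowhere zero, and let $f\in C^\infty(B)$. If $\int W(\gamma,\dot\gamma)f(\gamma)=0$ for every chord $\gamma$ in some neighborhood of $x_0$, then $f$ vanishes near $x_0$.
- **One-forms** (Anikonov & Romanov, 1997; see also Paternain et al., 2013). On a compact simply connected surface with strictly convex boundary and no conjugate points, a smooth one-form with zero integral over every chord is exact.

By (1), the hypothesis gives

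$$\int_{\{P_\theta>0\}}f\,d\mathrm{vol}=0\qquad(\theta\in\mathcal V),\tag{4}$$

where in setting (a) $\mathcal V$ is an open flow-invariant subset of $S\mathcal M$ containing $S_o$.

In constant curvature or in dimension two, (4) holds with $\mathcal V=S\mathcal M$. Indeed, $\{P_\theta=0\}$ is then a complete totally geodesic hypersurface. Dropping a perpendicular to it from $o$ writes $\{P_\theta>0\}$ as $\{P_{(o,v)}>t\}$ for some $v$ and $t$.

**Dimension two.** Since $\int f\,d\mathrm{vol}=0$, we have $f\,\mathrm{vol}=d\alpha$ for a smooth compactly supported one-form $\alpha$. By Stokes' theorem and (4), $\alpha$ integrates to zero over every geodesic. It is therefore exact on a ball containing its support, and $f=0$.

**Dimension at least three: from half-spaces to rays.** Suppose $f\ne0$. Let $x_0$ be a point of its support farthest from $o$, at distance $R>0$. Let $n_y$ be the outward radial unit vector at $y\ne o$. All pairs $(y,n_y)$ lie in $\mathcal V$. By compactness, there is $\beta>0$ such that

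$$\Big(y,\frac{n_y+\xi}{|n_y+\xi|}\Big)\in\mathcal V\quad\text{whenever }R\le d_{\mathcal M}(o,y)\le R+1,\ \ \xi\perp n_y,\ \ |\xi|<\beta.$$

Fix $y$ with $R<d_{\mathcal M}(o,y)\le R+1$. For $e\in S_y$, define

$$m_y(e)=\int_0^\infty f(\exp_yse)\,\det\mathsf S_{y,e}(s)\,ds,$$

where $\mathsf S_{y,e}$ is the Jacobi matrix of Appendix A.1. Its determinant is the volume density in polar coordinates at $y$.

Convexity of the distance from $o$ gives $\langle\log_yx,n_y\rangle\le R-d_{\mathcal M}(o,y)<0$ for $x\in B_R$. Thus $m_y$ is compactly supported in the open hemisphere $\langle e,n_y\rangle<0$. Parametrize this hemisphere by $e=(z-n_y)/|z-n_y|$ with $z\in n_y^\perp$, and write $m_y(e)\,de=\widetilde m(z)\,dz$. By (1) and (4),

$$\int_{\xi\cdot z>1}\widetilde m(z)\,dz=0\qquad(0<|\xi|<\beta).$$

Differentiate in the distance of the bounding hyperplane from the origin. The support theorem then gives $\widetilde m(z)=0$ for $|z|>1/\beta$. Hence

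$$m_y(e)=0\quad\text{whenever}\quad\langle e,n_y\rangle>-\beta/\sqrt{1+\beta^2}.\tag{5}$$

This angular range does not shrink as $y$ approaches $B_R$.

**Local inversion.** Let $0<\eta\le1$. Follow a vector of $SB_R$ backward along its geodesic until it reaches $\partial B_{R+\eta}$. Call the resulting vector $(y,e)$ and the elapsed time $\ell\ge\eta$. The crossing is transversal by convexity, so $(y,e,\ell)$ depends smoothly on the starting vector. Therefore

$$W=\det\mathsf S_{y,e}(\ell)$$

is smooth and positive on $SB_R$. The pair $(y,e)$ is constant along a chord of $B_R$, and the $W$-weighted integral of $f$ over that chord equals $m_y(e)$.

For starting vectors tangent to $\partial B_R$ at $x_0$, strong convexity of $E_o$ gives $\ell^2\le2R\eta+\eta^2$. So $\langle e,n_y\rangle\to0$ uniformly over these vectors as $\eta\to0$. Fix $\eta$ small enough that they all satisfy the inequality in (5). By continuity, nearby starting vectors satisfy it too.

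Every chord contained in a sufficiently small neighborhood of $x_0$ has such a nearby tangent vector. Indeed, at its point closest to $o$, the chord is orthogonal to the radial direction. All these chords therefore have zero weighted integral. The local theorem shows that $f$ vanishes near $x_0$ within $B_R$. Since $f$ also vanishes outside $B_R$, this contradicts $x_0\in\operatorname{supp}f$. ∎

### A.3 PROOF OF PROPOSITION 4.4 IN SETTINGS (a) AND (b)

Choose a smooth compactly supported density $w\ge0$ on $\Theta$ that is positive on $S_o$ and satisfies $w\,d\theta\le\lambda_\delta$. In this subsection, gradients and function spaces refer to the coordinates $\mathbb R^d$.

For $u\in C_c^\infty$, let $R_\theta u$ be the smooth density of $(P_\theta)_\#(u\,dx)$. For a smooth real function $b_\theta(x)$ of $(\theta,x)$, put

$$\mathcal N_bu(x)=\int b_\theta(x)\,R_\theta(b_\theta u)(P_\theta(x))\,w\,d\theta,\qquad\mathcal N=\mathcal N_1.$$

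Then

$$\langle\mathcal N_bu,u\rangle=\int\|R_\theta(b_\theta u)\|_{L^2(\mathbb R)}^2\,w\,d\theta.\tag{6}$$

We use standard facts about pseudodifferential operators (Stein, 1993, Chapter VI). An elliptic operator has a properly supported parametrix. An operator of order $k$ with compactly supported kernel maps $H^{s+k}$ to $H^s$, with norm controlled by finitely many symbol seminorms. It also maps $C^{s+k}$ to $C^s$ when both indices are positive nonintegers.

**Step 1: $\mathcal N_b$ is pseudodifferential of order $1-d$.** For a unit vector $\omega$, write

$$P_\theta(x+s\omega)-P_\theta(x)=s\Psi,\qquad\Psi(x,s,\omega,\theta)=\int_0^1\nabla P_\theta(x+ts\omega)\cdot\omega\,dt.$$

Lemma 4.2 says that

$$\Psi=0\ \Longrightarrow\ d_\theta\Psi\ne0.\tag{7}$$

For $s\ne0$ this is injectivity on level sets, and for $s=0$ it is the immersion property. Hence the image of $b_\theta(x)b_\theta(x+s\omega)\,w\,d\theta$ under $\Psi$ has a smooth density near zero. Its value $\mathcal A(x,s,\omega)$ at zero is smooth in all variables, including at $s=0$.

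Let $\Gamma_\eta$ be the centered Gaussian density of variance $\eta^2$. We have $\Gamma_\eta(s\Psi)=s^{-1}\Gamma_{\eta/s}(\Psi)$ for $s>0$. By (7), $\int\Gamma_{\eta'}(\Psi)\,w\,d\theta$ is bounded over all $\eta'>0$, locally uniformly in $(x,s,\omega)$. Convolve $R_\theta(b_\theta u)$ with $\Gamma_\eta$ in the definition of $\mathcal N_b$, and let $\eta\to0$. Since $d\ge2$, dominated convergence gives

$$\mathcal N_bu(x)=\int|z|^{-1}\mathcal A(x,|z|,z/|z|)\,u(x+z)\,dz.$$

Expand $\mathcal A$ in powers of its second argument. The term of order $j$ contributes a kernel homogeneous of degree $j-1>-d$ in $z$. Its Fourier transform is homogeneous of degree $1-d-j$ and smooth away from zero. The remainder kernels become arbitrarily smooth as the order grows. Thus $\mathcal N_b$ is a classical operator of order $1-d$, and each localized symbol seminorm is controlled by finitely many derivatives of $\mathcal A$.

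**Step 2: $\mathcal N$ is elliptic.** Its leading kernel is $\lim_{\eta\to0}\int\Gamma_\eta(\nabla P_\theta(x)\cdot z)\,w\,d\theta$. By Fourier inversion for $\Gamma_\eta$, the principal symbol is $(2\pi)^{d-1}$ times the density of the image of $w\,d\theta\,dt$ under

$$\Xi(\theta,t)=t\nabla P_\theta(x),\qquad t\in\mathbb R.$$

For $t\ne0$, a unit vector orthogonal to the range of $d\Xi$ would contradict (7) at $s=0$. So $\Xi$ is a submersion there. By the last statement of Lemma 4.2, each nonzero covector has a preimage with $w>0$. The principal symbol is therefore positive.

Compose a real parametrix of $\mathcal N$ with a cutoff $\chi\in C_c^\infty$ equal to one near $B_r$. This gives an operator $T$ of order $d-1$ and a smoothing operator $\mathcal K$, both with compactly supported kernels, such that

$$f=\mathcal NTf+\mathcal Kf\quad\text{near }B_r,\qquad f\in C^\infty(\mathbb R^d).\tag{8}$$

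**Step 3: Lipschitz constants of the slices.** Put $\ell_u(\theta)=\|(R_\theta u)'\|_\infty$. Integration by parts gives

$$(R_\theta u)'=R_\theta\operatorname{div}\big(u\nabla P_\theta/|\nabla P_\theta|^2\big).$$

Thus $(R_\theta u)^{(j)}$ is a finite sum of terms $R_\theta(b_\theta\partial^\alpha u)$ with $|\alpha|\le j$. For $u$ supported in a fixed compact set, (6) and Step 1 imply

$$\int\|(R_\theta u)^{(j)}\|_2^2\,w\,d\theta\le C\|u\|^2_{H^{j-(d-1)/2}}\qquad(j=1,2).$$

We also have $\|R_\theta u\|_\infty\le C\|u\|_\infty$ for $\theta\in\operatorname{supp}w$, and $\|g'\|_\infty^2\le2\|g'\|_2\|g''\|_2$ for $g\in C_c^\infty(\mathbb R)$. Hence

$$\|\ell_u\|_{L^\infty(w)}\le C\|u\|_{C^1},\qquad\|\ell_u\|^2_{L^2(w)}\le C\|u\|_{H^{(3-d)/2}}\|u\|_{H^{(5-d)/2}}.\tag{9}$$

For a signed measure $\sigma$ of mass zero on $B_r$, set

$$e_\sigma(\theta)=\int|\sigma(P_\theta\le t)|\,dt.$$

When $\sigma=\mu-\nu$, this is the $W_1$ distance between the projections, so $\|e_\sigma\|_{L^p(w)}\le\mathrm{CHSW}_{p,\delta}(\mu,\nu)$. Integrating by parts on each slice gives

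$$|\langle\sigma,\mathcal Nu\rangle|\le\int\ell_u\,e_\sigma\,w\,d\theta.\tag{10}$$

**Step 4: Control of the smooth remainder.** We claim that all such $\sigma$ satisfy

$$\|\sigma\|_{H^{-2d}}\le C\|e_\sigma\|_{L^1(w)}.\tag{11}$$

Sobolev embedding gives $\|Tf\|_{C^1}\le C\|f\|_{H^{2d}}$. By (8)–(10),

$$\|\sigma\|_{H^{-2d}}\le C\|e_\sigma\|_{L^1(w)}+C\|\sigma\|_{H^{-2d-1}}.\tag{12}$$

If (11) fails, there are $\sigma_j$ with $\|\sigma_j\|_{H^{-2d}}=1$ and $\|e_{\sigma_j}\|_{L^1(w)}\to0$. By Rellich's theorem, a subsequence converges in $H^{-2d-1}$ to a distribution $\sigma_*$ supported in $B_r$. It is nonzero by (12).

By (10), $\langle\sigma_*,\mathcal Nu\rangle=0$ for every $u\in C_c^\infty$. Then (8) gives $\sigma_*=\mathcal K^\top\sigma_*$, so $\sigma_*$ is smooth. Taking $u=\sigma_*$ in (6) shows that $R_\theta\sigma_*=0$ wherever $w>0$. Lemma 4.3 now forces $\sigma_*=0$, a contradiction. This proves (11).

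**Step 5: Interpolation.** Let $f$ be as in the proposition. Interpolating between Hölder norms gives

$$\|Tf\|_{C^1}^2\le C\|Tf\|_{C^{1/2}}\|Tf\|_{C^{3/2}}\le C\|f\|_{C^{d-1/2}}\|f\|_{C^{d+1/2}}\le C\varepsilon^{-2d}.$$

By (9),

$$\|\ell_{Tf}\|_{L^\infty(w)}\le C\varepsilon^{-d},\qquad\|\ell_{Tf}\|_{L^2(w)}^2\le C\|\chi f\|_{H^{(d+1)/2}}\|\chi f\|_{H^{(d+3)/2}}\le C\varepsilon^{-d-2}.$$

Let $p'$ be conjugate to $p$. If $p\ge2$, the second bound gives $\|\ell_{Tf}\|_{L^{p'}(w)}\le C\varepsilon^{-a}$. If $p<2$, interpolation gives the same estimate, because

$$\frac{d+2}{p'}+d\Big(1-\frac2{p'}\Big)=2+\frac{d-2}p.$$

Pair (8) with $\sigma=\mu-\nu$. By (10) and Hölder's inequality, the first term is at most $C\varepsilon^{-a}\|e_\sigma\|_{L^p(w)}$. By (11) and $\|\mathcal Kf\|_{H^{2d}}\le C\|f\|_\infty$, the second is at most $C\|e_\sigma\|_{L^p(w)}$. ∎

### A.4 PROOF OF PROPOSITION 4.4 IN SETTING (c)

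Appendix A.3 uses only three properties of a smooth family of submersions: condition (7), the occurrence of every covector, and injectivity on smooth densities supported in the ball. We check them for a rescaled family.

Take $\chi\in C_c^\infty$ equal to one near $B_1$. For $v\in S_o$ and $0<\kappa\le1$, define

$$P_v^\kappa(z)=v\cdot z+\chi(z)\big(\kappa^{-1}P_{(o,v)}(\kappa z)-v\cdot z\big).$$

Since $P_{(o,v)}(0)=0$ and $\nabla P_{(o,v)}(0)=v$, the second summand and all its derivatives tend uniformly to zero with $\kappa$. For small $\kappa$, the function $\Psi$ is uniformly $C^1$-close in $v$ to $v\cdot\omega$, so (7) holds. The normalized gradient is close to $v$, so it has degree one and is onto.

For the linear family, Plancherel's theorem gives

$$\langle\mathcal N^0u,u\rangle=c\int|\xi|^{1-d}|\widehat u(\xi)|^2d\xi\ge c\|u\|^2_{H^{-(d-1)/2}}.$$

The amplitudes $\mathcal A^\kappa$ converge to $\mathcal A^0$ with all derivatives on compact sets. By Step 1, $\chi(\mathcal N^\kappa-\mathcal N^0)\chi\to0$ as an operator from $H^{-(d-1)/2}$ to $H^{(d-1)/2}$. So for small $\kappa$, we have $\langle\mathcal N^\kappa u,u\rangle>0$ for all nonzero smooth $u$ supported in $B_1$. By (6), this is the required injectivity.

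Fix such a $\kappa$ and call it $r_0$. Apply Appendix A.3 to $P^{r_0}$ on $B_1$, and rescale. ∎

### A.5 PROOFS OF THEOREM 4.5 AND COROLLARY 4.6

Fix two laws $\mu,\nu\in\mathcal P(B_r)$, and put $D=\mathrm{CHSW}_{p,\delta}(\mu,\nu)\le2r$. Let $\varphi_\varepsilon$ be a standard mollifier supported in $B_\varepsilon$. Let $\Lambda$ be the Lipschitz constant of $\exp_o$ on $B_{r+1}$.

**Hard parity.** Take $\mu,\nu$ to be two group laws. Set $g=\mathbf 1\{h\ge\tau\}$ and $f=\varphi_\varepsilon*g$, where $0<\varepsilon\le1$. Then $\|f\|_{C^j}\le C\varepsilon^{-j}$ for $j\le d+1$, and $|f-g|\le1$. On $B_r$, we have $f=g$ unless $|h-\tau|\le\Lambda L\varepsilon$. Assumption 2 and Proposition 4.4 give

$$\Big|\int g\,d(\mu-\nu)\Big|\le4\Lambda\rho L\varepsilon+C\varepsilon^{-a}D.\tag{13}$$

If $g$ is constant on $B_r$, the left side is zero. Otherwise $h$ takes the value $\tau$ in $B_r$, so $|h-\tau|\le2rL$ there. Assumption 2 then forces $4r\rho L\ge1$. Consequently

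$$\varepsilon=\Big(\frac D{8r^2\rho L}\Big)^{1/(a+1)}\le1.$$

With this choice, or with $\varepsilon\to0$ if $D=0$, the right side of (13) is at most $C(\rho L)^{a/(a+1)}D^{1/(a+1)}$. Lemma 4.1 completes the proof of Theorem 4.5. ∎

**Wasserstein distance and soft parity.** Let $f$ be 1-Lipschitz on $B_r$ with $f(o)=0$. Extend it to a Euclidean $\Lambda$-Lipschitz function on $\mathbb R^d$ bounded by $r$. Put

$$f_0=\varphi_1*f,\qquad f_j=(\varphi_{2^{-j}}-\varphi_{2^{1-j}})*f\quad(j\ge1).$$

Then $\|f_j\|_{C^k}\le C2^{j(k-1)}$ for $k\le d+1$, and $\|f-\sum_{j\le J}f_j\|_\infty\le C2^{-J}$. Since $a\ge2$, Proposition 4.4 and Kantorovich–Rubinstein duality give

$$W_1(\mu,\nu)\le C2^{-J}+CD\,2^{J(a-1)}.$$

Choose $2^{-J}$ comparable to $(D/2r)^{1/a}$, or let $J\to\infty$ if $D=0$. This gives $W_1\le CD^{1/a}$, so $D=0$ implies $\mu=\nu$. The other metric axioms follow from those of $W_p$ and Minkowski's inequality. The soft bound follows from $|\int h\,d(\mu-\nu)|\le LW_1(\mu,\nu)$ and Lemma 4.1. ∎

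## B OPTIMALITY DETAILS

### B.1 FROM AN OSCILLATING DENSITY TO A CLASSIFIER

**Lemma B.1.** *Fix $r_1,c_0>0$, and let $N\ge16$ and $1/N\le m\le1$. Suppose $f$ is smooth, is supported in $\{2r_1\le|x|\le r\}$, and satisfies*

$$\int f\,dx=0,\qquad|f|\le1,\qquad|\nabla f|\le CN,\qquad\int f^2dx\ge c.$$

*Let $\bar\mu$ be a probability density on $B_r$ with $\bar\mu\ge2c_0m|f|$ and $\int_{|x|>r_1}\bar\mu\le Cm$. Put $\mu_{0,1}=(\bar\mu\pm c_0mf)\,dx$. Then some head and threshold satisfy Assumptions 1–3 with $L\le C$, $\rho\le CmN$ and $\Delta_{\rm DP}\ge cm$.*

*Moreover, let $F_\theta(t)=\int_{P_\theta\le t}f\,dx$, and let $\bar\mu_\theta$ be the projected density of $\bar\mu$. Then*

$$D^p\le Cm^p\int\!\!\int_{F_\theta\ne0}|F_\theta(t)|^p\,\bar\mu_\theta(t)^{1-p}\,dt\,d\lambda_\delta(\theta).\tag{14}$$

*Proof.* Take

$$h(x)=\frac12+\frac{f(x)}N+\frac14\Big(1-\frac{|x|}{2r_1}\Big)_+,\qquad\tau=\frac12+\frac sN.$$

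This head is uniformly Lipschitz and has values in $[0,1]$. Since $\int f_+=\frac12\int|f|\ge c/2$, there is a constant $s_0\in(0,1)$ such that, for all $0<s<s_0$,

$$\Delta_{\rm DP}=2c_0m\int_{f\ge s}f\ \ge\ 2c_0m\Big(\int f_+-s|B_r|\Big)\ge cm.$$

Let $\alpha$ be the image under $h$ of the restriction of $\mu_0+\mu_1$ to $\{|x|>r_1\}$. Its mass is at most $Cm$. By the Hardy–Littlewood weak-type inequality, the set of $\tau$ with

$$\sup_{\varepsilon>0}\frac{\alpha([\tau-\varepsilon,\tau+\varepsilon])}{2\varepsilon}>\rho_0$$

has length at most $Cm/\rho_0$. If $\rho_0$ is a large constant times $mN$, this is less than $s_0/N$. Some $s\in(0,s_0)$ therefore gives a threshold outside the set. On $B_{r_1}$ we have $h-\tau\ge1/16$. Hence Assumption 2 holds with $\rho=\rho_0+8\le CmN$.

For (14), interpolate linearly between the two projected densities. The interpolating densities are at least $\bar\mu_\theta/2$ and solve the continuity equation with flux $2c_0mF_\theta$. The cost $W_p^p$ is at most the time integral of $\int|\text{flux}|^p(\text{density})^{1-p}$ (Ambrosio et al., 2008, Theorem 8.3.1). For $p=1$, use $W_1=2c_0m\int|F_\theta|$. ∎

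### B.2 PROOF OF THEOREM 5.1(i)

First let $\mathcal M=\mathbb R^d$. By scaling, take $r=2$.

**An oscillation in dimension $n=d-1$.** For a function $g$ on $\mathbb R^n$ and a unit vector $e$, write $Q[g](e,u)=\int_{e\cdot z\le u}g\,dz$. We construct a possibly random $q_0$ supported in $\{|z|\le1/2\}$ and set $q=N^{-2}\triangle q_0$, where $\triangle$ is the Laplacian. Every realization will satisfy $|q|\le C$, $|\nabla q|\le CN$ and $\int q^2\ge c$. In addition, for $g\in\{q_0,q\}$,

$$\sup_u\big(\mathbb E|Q[g](e,u)|^p\big)^{1/p}\le b(e),\qquad\|b\|_{L^p(S^{n-1})}\le CN^{1-a}.\tag{15}$$

For $p\le2$, take $q_0(z)=\chi(z)\sin(Nz_1)$ with a fixed nonzero bump $\chi$. Both $q_0$ and $q$ are imaginary parts of $e^{iNz_1}$ times amplitudes whose derivatives are bounded uniformly in $N$. Put $\vartheta=\sqrt{1-e_1^2}$. Each integration by parts along the projection of the first coordinate vector onto $e^\perp$ gains $(N\vartheta)^{-1}$ and creates no boundary term. A last integration by parts in $z_1$ gains $N^{-1}$, including in its boundary term. We may therefore take

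$$b(e)=CN^{-1}(1+N\vartheta)^{-n},$$

whose $L^p$ norm is at most $CN^{-1-(n-1)/p}=CN^{1-a}$.

For $p>2$, fix a nonzero smooth $\psi$ of integral zero supported in $\{|z|<1/2\}$. With independent uniform signs $\epsilon_j$, take

$$q_0(z)=\sum_{j\in\mathbb Z^n,\ |j|\le N/4}\epsilon_j\,\psi(Nz-j).$$

Only bumps cut by the hyperplane $e\cdot z=u$ contribute to $Q[q_0]$ or $Q[q]$. There are at most $CN^{n-1}$ of them, and each contributes at most $CN^{-n}$. Khintchine's inequality gives (15) with $b=CN^{-(n+1)/2}=CN^{1-a}$.

**The cone over the oscillation.** Fix a small nonzero $\beta\in C_c^\infty((2,3))$. Let $f\,dx$ be the image of $\beta(\zeta)q(z)\,d\zeta\,dz$ under $(\zeta,z)\mapsto(1,z)/\zeta$. Then $f$ is supported in $\{1/3\le|x|\le1\}$ and meets the conditions of Lemma B.1 with $r_1=1/6$.

For a direction $v=(v_1,v')$ with $v'\ne0$, put $e=v'/|v'|$ and $u(\zeta)=(t\zeta-v_1)/|v'|$. Since $Q[q]=N^{-2}\partial_u^2Q[q_0]$, two integrations by parts give, for $t\ne0$,

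$$F_v(t)=\int\beta(\zeta)\,Q[q](e,u(\zeta))\,d\zeta=\Big(\frac{|v'|}{Nt}\Big)^2\int\beta''(\zeta)\,Q[q_0](e,u(\zeta))\,d\zeta.$$

By Minkowski's inequality,

$$(\mathbb E|F_v(t)|^p)^{1/p}\le Cb(e)(1+N|t|)^{-2}.$$

Also $F_v(t)=0$ for $|t|>1$.

**The common background.** Let $\bar\mu$ be proportional to $N^d(1+N|x|)^{-d-1}+m$ on $B_2$. The normalizing constant is of order one, so Lemma B.1 applies with a small $c_0$. For $|t|\le1$, integrate $\bar\mu$ over the disk of radius $(|t|+1/N)/2$ centered at $tv$ in the hyperplane $v\cdot x=t$. This gives

$$\bar\mu_v(t)\ge cN(1+N|t|)^{-2}.$$

When $v$ is uniform, so is $e$. Thus (14) and (15) yield

$$\mathbb E D^p\le Cm^p\|b\|_p^p\,N^{1-p}\int_{-1}^1(1+N|t|)^{-2}dt\le C(mN^{-a})^p.$$

Some realization satisfies the required bound.

For hyperbolic space, rescale the curvature to $-1$ and use Klein coordinates $k$. In them $P_{(o,v)}=\operatorname{artanh}(v\cdot k)$, so on a fixed ball CHSW is comparable to the Euclidean sliced distance. The coordinate map $k$ is Lipschitz. The Euclidean examples in the ball of radius $\tanh r$ therefore transfer. ∎

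### B.3 PROOF OF THEOREM 5.1(ii)

Put $r_1=r/4$ and $m=1/N$. Choose a closed coordinate ball $V$ inside $\{r/2<|x|<r\}$, and a smooth probability density $g$ supported in $B_r$ that is positive on $V$. Let $\bar\mu$ be $g/N$ plus $1-1/N$ times the uniform density on $B_{r_1}$.

Take $\psi$ as in Appendix B.2, now on $\mathbb R^d$ and with $|\psi|\le1$. Set $f=\sum_j\epsilon_j\psi(Nx-j)$, summing over the lattice points whose bumps lie in $V$. For large $N$, Lemma B.1 applies to every choice of signs.

The support of $\lambda_\delta$ is compact, and each $P_\theta$ is a submersion. Hence $R_\theta g\le C$ everywhere and $R_\theta g\ge c$ on $P_\theta(V)$, uniformly in $\theta$. Outside the interval $P_\theta(V)$, the function $F_\theta$ vanishes. On that interval, $\bar\mu_\theta\ge c/N$.

The bumps cut by $\{P_\theta=t\}$ lie in $V\cap\{|P_\theta-t|\le C/N\}$. This set has volume at most $C/N$, by the upper bound on $R_\theta g$. So at most $CN^{d-1}$ bumps contribute to $F_\theta(t)$, each by at most $CN^{-d}$. Khintchine's inequality gives

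$$(\mathbb E|F_\theta(t)|^p)^{1/p}\le CN^{-(d+1)/2}.\tag{16}$$

For $p=1$, (14) and (16) finish the proof.

For $p>1$ we need a projected background of order one on $P_\theta(V)$, so we move the main mass to a shell around $V$. Choose a closed spherical shell $Z\subset B_r$ with nonempty interior that surrounds $V$ and is disjoint from it. Let $g_Z$ be a smooth probability density supported in $Z$ and positive in its interior. Use

$$\bar\mu=g/N+(1-1/N)g_Z,\qquad h=\tfrac12+f/N+\tfrac14\chi_Z,$$

where $\chi_Z$ is a fixed Lipschitz function with values in $[0,1]$, equal to one on $Z$ and zero on $V$. The mass outside $Z$ is at most $1/N$, and $h=3/4$ on $Z$. The proof of Lemma B.1 therefore applies with $Z$ in place of $B_{r_1}$. It gives $L,\rho\le C$, $\Delta_{\rm DP}\ge c/N$, and (14).

By (1), each level set of $P_\theta$ is connected and unbounded. Any level set that meets $V$ thus meets the interior of $Z$. By continuity and compactness, $R_\theta g_Z\ge c$ on $P_\theta(V)$, uniformly in $\theta$. Now (14) and (16) give

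$$\mathbb E D^p\le CN^{-p}N^{-p(d+1)/2}=CN^{-p(d+3)/2},$$

and some choice of signs attains this bound. ∎

## C LIMITATIONS

In variable curvature with $d\ge3$ and an arbitrary support radius, Theorem 4.5 requires $\delta>0$. We make no claim there for a single fixed origin, and we do not treat horospherical slices on curved manifolds. The constant in (2) comes from a compactness argument, so it is not explicit and may grow as $\delta\to0$ or $r\to\infty$. The bounds concern the group laws themselves, and estimating those laws from data adds a sampling error. This work is theoretical and reports no experiments.
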